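# Plans of Action: Short Proofs of the Representation Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Piermont and Teper (2016) axiomatize discounted expected utility for a decision maker who learns from her own actions. They then show that one further axiom, symmetry, holds exactly when her beliefs come from a unique strongly exchangeable process. This note gives short proofs of both theorems, with no added restriction on the set of actions. The first follows from an additive identity and a comparison of coefficients. The second follows by applying the Hewitt–Savage extreme point argument directly to observable histories. No form of the Anscombe–Aumann or de Finetti theorem is assumed.

*Key words:* Plans of action; bandit problems; subjective expected utility; strong exchangeability; extreme points.

## 1 Introduction

A *plan of action* tells a decision maker (DM) what to try next, given what her earlier trials produced. Piermont and Teper (2016), henceforth PT, ask what a ranking of such plans reveals about the way she learns. Their main result comes in two parts. The first (PT, Theorem 2) derives from six axioms a utility index, a discount factor, and a belief about each action after each history. The second (PT, Theorem 7) characterizes the beliefs that can be generated by a prior over the outcome distributions of the actions. Both parts are proved here, as Theorems 1 and 2.

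PT obtain the first part by working outward from the plans that involve no subjective uncertainty. They elicit beliefs with the Anscombe–Aumann theorem. An induction and a limiting argument then give every plan an objective equivalent, through which the representation is extended.

The proof below starts with all plans at once. If the DM is indifferent to the timing of objective lotteries, her utility for taking action $a$ after $h$, and continuing with $f(x)$ upon outcome $x$, already has the form

$$V_h(a,f)=\text{constant}+\sum_x V_{hax}(f(x)).$$

On objective plans, each $V_{hax}$ is a multiple of one fixed utility. The beliefs are these multipliers, normalized to sum to one. PT's proportionality axiom determines the constant and the sum of the multipliers, and the displayed identity becomes the desired recursion. Nothing has to be extended.

For the second part, PT build a measure on the joint outcomes of all actions, including those never taken. They apply de Finetti's theorem to it, and use convergence of predictive probabilities to show that the actions are conditionally independent.

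Here all three steps are replaced by one observation about the probabilities of observable histories. A symmetric belief is the average of its own posteriors after one trial of any action. An extreme symmetric belief therefore equals its posteriors, so it treats all trials as independent. By the Krein–Milman theorem, every symmetric belief is a mixture of such beliefs.

Section 2 sets out the domain, and Section 3 the axioms and the representation. Sections 4 and 5 treat consistency and strong exchangeability. Section 6 credits earlier work and explains the conventions used in reading PT's statements. The proofs are in the Appendices.

## 2 Technical Framework

The domain is PT's. Let $X$ be a finite set of outcomes and $\mathcal A$ a compact metrizable set of actions. Action $a$ has a nonempty set of possible outcomes $S_a\subseteq X$. The map $a\mapsto S_a$ is continuous and onto the nonempty subsets of $X$. For a metric space $M$, let $\Delta(M)$ be the countably supported lotteries on $M$ with the weak* topology, and let $\mathcal A\otimes M$ be the pairs $(a,f)$ with $f:S_a\to M$.

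The finite-horizon plans are $P_0=\Delta(\mathcal A)$ and $P_n=\Delta(\mathcal A\otimes P_{n-1})$. The space $P$ of plans consists of the consistent sequences in $\prod_nP_n$ that have countable support at every node, with the product topology. The axioms are formulated through the identification

$$P\cong\Delta(\mathcal A\otimes P),$$

which I take as part of the model. Thus a plan draws a pair $(a,f)$, takes action $a$, and continues with $f(x)$ if the outcome is $x$.

A plan also denotes the constant continuation map with that value. The map $q_xf$ equals $q$ at $x$ and agrees with $f$ elsewhere. Maps defined on $X$ are restricted to $S_a$ as needed.

Let $\Sigma\subseteq P$ be the convex set of *objective* plans, those that use only actions with a single outcome. For each $x\in X$ fix an action with outcome set $\{x\}$, and denote it by $x$ as well. Fix $x_0\in X$, and let $o=(x_0,o)\in\Sigma$ be the plan that yields $x_0$ forever.

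Put $F_0=\{o\}$. Let $F_{n+1}$ consist of the finitely supported lotteries over pairs $(a,f)$ with $f$ taking values in $F_n$. Then

$$\textstyle\bigcup_nF_n\text{ is dense in }P. \tag{1}$$

Indeed, finitely supported lotteries on a dense subset of $M$ are dense in $\Delta(M)$. By induction, $F_{n+1}$ therefore projects onto a dense subset of $P_n$. This suffices, because the $n$th coordinate of a plan determines the earlier ones continuously.

### 2.1 Histories

A *history* $\eta$ of a plan $p$ is a finite path from its root. Each step lists the current plan, a pair $(a,f)$ to which that plan gives positive probability, and an outcome $x\in S_a$. The next plan is $f(x)$. Write $p_{-\eta}q$ for $p$ with the plan at the end of $\eta$ replaced by $q$.

The *record* of a history is its sequence of action–outcome pairs, $h=a_1x_1\cdots a_nx_n$. Let $H$ be the set of all finite sequences of pairs $ax$ with $x\in S_a$, including the empty sequence $\varnothing$. Each is the record of some history. Juxtaposition denotes concatenation, and a *rearrangement* of $h$ is a permutation of its pairs.

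## 3 Subjective Expected Experimentation

The primitive is a relation $\succcurlyeq$ on $P$. A history $\eta$ of $p$ induces the relation

$$q\succcurlyeq_\eta r\iff p_{-\eta}q\succcurlyeq p_{-\eta}r .$$

A relation is *trivial* if it ranks all plans as indifferent, and $\eta$ is *null* if $\succcurlyeq_\eta$ is trivial.

For $f:X\to P$, let $p.f$ be the plan that draws its first action as $p$ does and then continues according to $f$.

**Definition.** Plans $p$ and $q$ are *$\eta$-proportional* if, for all $f,g:X\to\Sigma$,
$$p.f\succcurlyeq_\eta p.g\iff q.f\succcurlyeq_\eta q.g .$$

The following axioms are PT's. They are imposed at every history $\eta$.

**A1 (vNM).** The relation $\succcurlyeq_\eta$ is a weak order, has closed upper and lower contour sets, and satisfies independence.

**A2 (NT).** If $\eta$ is non-null and any pair $(a,f)$ is placed at its end, some outcome of $a$ leads to a non-null history.

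**A3 (SST).** If $\eta$ is non-null, $\succcurlyeq_\eta$ and $\succcurlyeq$ agree on $\Sigma$.

**A4 (SEP).** For $x,x'\in X$ and $\sigma,\sigma'\in\Sigma$,
$$\tfrac12(x,\sigma)+\tfrac12(x',\sigma')\sim_\eta\tfrac12(x,\sigma')+\tfrac12(x',\sigma).$$

**A5 (IT).** For $\alpha\in(0,1)$, with continuation maps mixed pointwise,
$$\alpha(a,f)+(1-\alpha)(a,g)\sim_\eta(a,\alpha f+(1-\alpha)g).$$

**A6 (PRP).** If $p$ and $q$ are $\eta$-proportional, then $p.f\sim_\eta q.f$ for every $f:X\to\Sigma$.

Take $u:X\to\mathbb R$, $\delta\in(0,1)$, and beliefs $\mu_{h,a}\in\Delta(S_a)$ for $h\in H$ and $a\in\mathcal A$. The associated expected discounted utilities $\{U_h\}$ are the unique uniformly bounded solution of

$$U_h(p)=\mathbb E_p\Big[\sum_{x\in S_a}\mu_{h,a}(x)\big(u(x)+\delta U_{hax}(f(x))\big)\Big]. \tag{SEE}$$

**Definition.** The triple $(u,\delta,\mu)$ is a *subjective expected experimentation (SEE) representation* if $U_\varnothing$ represents $\succcurlyeq$, and $U_h$ represents $\succcurlyeq_\eta$ for every non-null history $\eta$ with record $h$.

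**Theorem 1** (PT, Theorem 2)**.** *If A1–A6 hold, then $\succcurlyeq$ has an SEE representation. In particular, beliefs depend on a history only through its record. Unless $\succcurlyeq$ is trivial, $u$ is unique up to positive affine transformations, $\delta$ is unique, and the beliefs at non-null histories are unique.*

*Proof.* In Appendix B. ∎

## 4 Consistent Stochastic Processes

A *process* is a probability measure on $\mathcal S=\prod_{n\ge1}\prod_{a\in\mathcal A}S_a$ with the product $\sigma$-algebra. The coordinate $s_{n,a}$ is what action $a$ would yield in period $n$. A record $h=a_1x_1\cdots a_nx_n$ corresponds to the event

$$[h]=\{s\in\mathcal S: s_{i,a_i}=x_i\text{ for all }i\le n\}.$$

Beliefs assign probabilities to records by the chain rule:

$$m(\varnothing)=1,\qquad m(hax)=m(h)\,\mu_{h,a}(x). \tag{2}$$

**Definition.** The beliefs are *consistent* with a process $\zeta$ if $\mu_{h,a}(x)=\zeta([hax])/\zeta([h])$ whenever $\zeta([h])>0$.

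By induction on the length of $h$, consistency is equivalent to $\zeta([h])=m(h)$ for all $h\in H$.

## 5 Strong Exchangeability

Let $\Theta=\prod_{a\in\mathcal A}\Delta(S_a)$, a compact Hausdorff space in the product topology. For $D\in\Theta$, let $\hat D$ be the process whose coordinates are all independent, with $s_{n,a}$ distributed as $D_a$.

**Definition.** A process $\zeta$ is *strongly exchangeable* if $\zeta=\int_\Theta\hat D\,d\theta(D)$ for some probability measure $\theta$ on $\Theta$.

Measurability in $D$ refers to the product $\sigma$-algebra, to which any Borel measure on $\Theta$ restricts.

PT's symmetry axiom concerns bets on records. Let $B_h(r',r)$ be the plan that takes the actions of $h$ in order, whatever they yield. It then continues with $r'$ if the outcomes were those of $h$, and with $r$ otherwise.

**A7 (Sym).** If $h'$ is a rearrangement of $h$, then for all $q,r,r'\in P$,
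$$B_h(q,q)\succcurlyeq B_h(r',r)\iff B_{h'}(q,q)\succcurlyeq B_{h'}(r',r).$$

**Theorem 2** (PT, Theorem 7)**.** *Let $\succcurlyeq$ be nontrivial and have an SEE representation. Then Sym holds if and only if the beliefs are consistent with a strongly exchangeable process. There is at most one such process.*

*Proof.* In Appendix B. ∎

The two results from which PT deduce this theorem are now by-products.

**Corollary 3** (PT, Theorems 6 and 5)**.** *Let $\xi$ be a process.*

*(a) If $\xi([h])$ is unchanged by rearranging $h$, then exactly one strongly exchangeable process agrees with $\xi$ on every event $[h]$.*

*(b) The process $\xi$ is strongly exchangeable if and only if it is invariant under finite permutations of the periods chosen separately for each action.*

*Proof.* In Appendix B. ∎

## 6 Further Discussion

### 6.1 Related Literature

The model, the axioms and the theorems are due to PT. Their work on strong exchangeability later appeared as Piermont and Teper (2019). My comparisons are with the May 2016 text, and I have not examined the proofs in the later versions. Chen and Urgun (2026) give a behavioral foundation for bandits on a different domain and with different axioms.

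PT's is the only earlier proof of Theorem 1 that I know. I keep their idea of applying PRP to an action and an objective lottery with the same outcome distribution. The averaging identity in Lemma 1 is the standard route to state-dependent expected utility (see Kreps, 1988, Chapter 7). Deriving $\delta<1$ from continuity follows Gul and Pesendorfer (2004). The simplification lies in applying the identity recursively to unnormalized utilities on all of $P$. This replaces PT's two preliminary lemmas, their appeal to Anscombe and Aumann (1963), and their construction of objective equivalents.

In Theorem 2, calibrating a bet against an objective lottery is again PT's idea. The probabilistic content has several antecedents. Corollary 3(b) is a form of de Finetti's (1938) theorem on partial exchangeability. For finitely many actions, Lemma 2 is a case of Theorem 3 of Barrett and Leifer (2009). They prove it by reducing to the classical de Finetti theorem and then excluding components with negative probabilities. Christandl and Toner (2009) give a finite version, and Liu, Kuang and Van Roy (2023) characterize the bandits that are observationally equivalent to exchangeable ones.

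The extreme point argument in Lemma 2 is not mine. It goes back to Hewitt and Savage (1955), and its algebraic form is the Kerov–Vershik ring theorem (see Gnedin and Olshanski, 2006, Section 8.7). The point here is that it runs on records alone. It then needs no preliminary construction of a joint process, no estimates, and no separate treatment of uncountably many actions.

### 6.2 A Comment on the Statements

I have made four conventions explicit. PT's statements need each of them.

1. *Nontriviality.* Total indifference satisfies every axiom and is represented by a constant $u$ with arbitrary $\delta$ and beliefs. It must be excluded from the uniqueness claim and from Theorem 2.

2. *Null histories.* Beliefs after a null history receive no weight in $U_\varnothing$, so they cannot be identified. Nor can a nonconstant $U_h$ represent the trivial relation there.

3. *Boundedness.* If unbounded solutions of (SEE) were admitted, $u$ could be replaced by any $u'$. It would suffice to add to $U_h$ the constants given by $c_\varnothing=0$ and $\delta c_{hax}=c_h+u(x)-u'(x)$. In Theorem 1, boundedness is part of what is proved.

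4. *Symmetry.* In PT's notation, $B_h(q,q)$ is $p_{-n}q$ and $B_h(r',r)$ is $(p_{-n}r)_{-h}r'$. Their display of Sym prints $p$ on both sides of the equivalence. Since $h'$ is a history of the permuted plan $p'$, I read $p'$ on the right.

## A Lemmas

Beyond elementary topology and measure theory, the proofs use three general results.

- *The mixture space theorem* (Herstein and Milnor, 1953). A weak order on a convex set that satisfies independence and is continuous along mixtures has an affine representation, unique up to positive affine transformations. Here *affine* refers to finite mixtures.
- *The Krein–Milman theorem* (Rudin, 1991, Chapter 3). A compact convex subset of a Hausdorff locally convex space is the closed convex hull of its extreme points.
- *Weak\* compactness.* The Radon probability measures on a compact Hausdorff space form a weak* compact set, by the Riesz and Banach–Alaoglu theorems.

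**Lemma 1.** *Assume vNM and IT. There are continuous affine functions $V_h:P\to\mathbb R$, $h\in H$, with $V_h(o)=0$, such that $V_h$ represents $\succcurlyeq_\eta$ for every history $\eta$ with record $h$, and*

$$V_h(a,f)=V_h(a,o)+\sum_{x\in S_a}V_{hax}(f(x)). \tag{3}$$

*Proof.* The mixture space theorem provides $V_\varnothing$. Given $V_h$, define

$$V_{hax}(q)=V_h(a,q_xo)-V_h(a,o).$$

By IT, the map $f\mapsto V_h(a,f)$ is affine. Hence $V_{hax}$ is affine, and it vanishes at $o$. With $k=|S_a|$, applying the same map to the pointwise identity

$$\tfrac1k f+\big(1-\tfrac1k\big)o=\sum_{x\in S_a}\tfrac1k\,f(x)_xo$$

gives (3).

Let $\eta'$ have record $hax$. It extends some $\eta$ with record $h$ through a pair $(a,f)$ of probability $\alpha>0$. Placing $q$ at the end of $\eta'$ amounts to replacing that pair by $(a,q_xf)$ in the plan at the end of $\eta$. By (3), the $V_h$-value of the resulting plan is $\alpha V_{hax}(q)$ plus a constant. So $V_{hax}$ represents $\succcurlyeq_{\eta'}$, which completes the induction.

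Finally, the range of $V_h$ is an interval. Each set $\{V_h\ge c\}$ or $\{V_h\le c\}$ is therefore a contour set, empty, or all of $P$. These sets are closed, so $V_h$ is continuous. ∎

Let $K$ be the set of functions $m:H\to[0,1]$ that are unchanged by rearrangement and satisfy

$$m(\varnothing)=1,\qquad m(h)=\sum_{x\in S_a}m(hax)\quad\text{for all }h\text{ and }a. \tag{4}$$

For $D\in\Theta$, put $m_D(a_1x_1\cdots a_nx_n)=\prod_{i}D_{a_i}(x_i)$, so that $m_D(h)=\hat D([h])$.

**Lemma 2.** *For every $m\in K$ there is a probability measure $\theta$ on $\Theta$ with $m(h)=\int m_D(h)\,d\theta(D)$ for all $h\in H$.*

*Proof.* The set $K$ is convex and closed in $[0,1]^H$, hence compact. Let $m\in K$. By (4), $m(axh)\le m(ax)$. If $m(ax)>0$, the posterior $m^{ax}(h)=m(axh)/m(ax)$ therefore belongs to $K$. For each action $a$, symmetry and (4) give

$$m(h)=\sum_{x\in S_a}m(axh)=\sum_{x:\,m(ax)>0}m(ax)\,m^{ax}(h).$$

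This expresses $m$ as a convex combination of its posteriors. If $m$ is extreme, each of them equals $m$, and so

$$m(axh)=m(ax)\,m(h).$$

The last identity also holds when $m(ax)=0$. By induction on length, $m=m_D$ with $D_a(x)=m(ax)$.

Each function $D\mapsto m_D(h)$ is continuous. Thus $\theta\mapsto\int m_D\,d\theta$ is a continuous affine map from the Radon probability measures on $\Theta$ into $\mathbb R^H$. Its image is compact and convex, and contains every extreme point of $K$. By the Krein–Milman theorem, it contains $K$. ∎

## B Proofs of the Main Theorems

### B.1 The Representation

**Proof of Theorem 1.** If $\succcurlyeq$ is trivial, every history is null and a constant $u$ represents it. Assume it is not. Take $\{V_h\}$ from Lemma 1 and write $V=V_\varnothing$. By that lemma, conditional preferences may be indexed by records, and $h$ is null exactly when $V_h\equiv0$.

**[Step 1: Weights.]** There is $\tau\in\Sigma$ with $V(\tau)\ne0$. Otherwise, by SST, every $V_h$ vanishes on $\Sigma$. By (3), $V_h(a,f)$ is then independent of $f:X\to\Sigma$, for every $a$. So $(a,o)$ and $o=(x_0,o)$ are $h$-proportional, and PRP gives $V_h(a,o)=0$. Induction with (3) now shows that every $V_h$ vanishes on every $F_n$. By (1), $V\equiv0$, a contradiction.

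By SST and the uniqueness of affine representations, there are numbers $w_h$ such that

$$V_h=w_hV\quad\text{on }\Sigma, \tag{5}$$

with $w_h>0$ for non-null $h$ and $w_h=0$ for null $h$. □

**[Step 2: Discounting.]** Put $u(x)=V(x,o)$, so that $u(x_0)=0$. For $\sigma\in\Sigma$, (3) and (5) give $V(x,\sigma)=u(x)+w_{xx}V(\sigma)$, where $xx$ records the sure action $x$ and its outcome. SEP with $\sigma=\tau$ and $\sigma'=o$ shows that $w_{xx}$ does not depend on $x$. Call it $\delta$. Then

$$V(x,\sigma)=u(x)+\delta V(\sigma)\quad\text{for }\sigma\in\Sigma, \tag{6}$$

and $\delta>0$ by NT. The plan that yields $x_0$ for $n$ periods and then follows $\tau$ has value $\delta^nV(\tau)$. These plans converge to $o$, so $\delta<1$. □

**[Step 3: Beliefs.]** Fix a non-null $h$ and an action $a$. By NT, $W=\sum_{x\in S_a}w_{hax}$ is positive. Define

$$\mu_{h,a}(x)=\frac{w_{hax}}{W},\qquad \rho=\sum_{x\in S_a}\mu_{h,a}(x)\,(x,o).$$

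For $f:X\to\Sigma$, write $I(f)=\sum_x\mu_{h,a}(x)V(f(x))$. The plan $\rho.f$ is objective, so (3), (5) and (6) give

$$V_h(a,f)=V_h(a,o)+W\,I(f),\qquad V_h(\rho.f)=w_h\,\mathbb E_{\mu_{h,a}}[u]+\delta w_h\,I(f).$$

Both expressions increase strictly with $I(f)$, so $(a,o)$ and $\rho$ are $h$-proportional. By PRP the two expressions are equal. Taking $f=o$ and then $f=\tau$ yields

$$V_h(a,o)=w_h\,\mathbb E_{\mu_{h,a}}[u],\qquad W=\delta w_h .$$

In particular, $w_{hax}=\delta w_h\mu_{h,a}(x)$.

Set $U_h=V_h/w_h$ at every non-null record. Dividing (3) by $w_h$ gives, for *every* $f:S_a\to P$,

$$U_h(a,f)=\sum_{x:\,\mu_{h,a}(x)>0}\mu_{h,a}(x)\big(u(x)+\delta U_{hax}(f(x))\big). \tag{7}$$

The omitted outcomes are exactly those with $V_{hax}\equiv0$. □

**[Step 4: Countable lotteries.]** Let $M=\max|u|/(1-\delta)$. By (7) and induction on $n$, $|U_h|\le M$ on $F_n$ for all non-null $h$. By (1) and continuity, the bound holds on $P$.

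Given $p\in P$ and $\varepsilon>0$, write $p$ as a mixture of finitely many of its pairs and a remainder of weight at most $\varepsilon$. Since $U_h$ is affine,

$$\big|U_h(p)-\mathbb E_p[U_h(a,f)]\big|\le2M\varepsilon .$$

So $U_h(p)=\mathbb E_p[U_h(a,f)]$, which together with (7) is (SEE). Beliefs at null records may be chosen arbitrarily, since (7) gives those records no weight. □

**[Step 5: Uniqueness.]** In any SEE representation, an objective plan is valued at its expected discounted utility, whatever the history. This value is affine on $\Sigma$ and represents $\succcurlyeq$ there. After a positive affine change of the utility index, it therefore equals $V$ on $\Sigma$. The index must then be $x\mapsto V(x,o)$, and the discount factor must be $V(x_0,\tau)/V(\tau)$. At a non-null history with record $h$, the probability that $a$ yields $x$ must be the unique $t\in[0,1]$ with

$$(a,\tau_xo)\sim_h\big(a,\,t\tau+(1-t)o\big). \qquad ∎$$

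### B.2 Strong Exchangeability

**Proof of Theorem 2.** Define $m$ by (2). It satisfies (4), so $m\in K$ exactly when $m$ is unchanged by rearrangement.

**[Step 1: Sym holds if and only if $m\in K$.]** Let $h$ have length $n$. Iterating (SEE) $n$ times, and cancelling the consumption of the first $n$ periods, gives

$$\begin{aligned}&\delta^{-n}\big[U_\varnothing(B_h(r',r))-U_\varnothing(B_h(q,q))\big]\\&\qquad=m(h)\big[U_h(r')-U_h(r)\big]+\sum_k m(k)\big[U_k(r)-U_k(q)\big].\end{aligned} \tag{8}$$

Here $k$ ranges over the records with the same sequence of actions as $h$, so $\sum_km(k)=1$.

Assume Sym. Since $\succcurlyeq$ is nontrivial, $u$ is not constant. Let $r'$ and $r$ yield a best and a worst outcome forever, and let $q=tr'+(1-t)r$ with $t\in[0,1]$. Then (8) is a positive multiple of $m(h)-t$. For any rearrangement $h'$ of $h$, Sym thus says that $t\ge m(h)$ if and only if $t\ge m(h')$. Hence $m(h)=m(h')$.

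Conversely, let $m\in K$. Multiplying (SEE) by $m(k)$ gives

$$m(k)U_k(p)=\mathbb E_p\sum_{x\in S_a}\big[m(kax)\,u(x)+\delta\,m(kax)\,U_{kax}(f(x))\big].$$

By iteration and boundedness, $m(k)U_k$ depends on $k$ only through the function $g\mapsto m(kg)$ on $H$. It is therefore unchanged when $k$ is rearranged. Now take a permutation carrying $h$ to $h'$ and apply it to every record on the right of (8). No term changes, and the result is the right side of (8) for $h'$. This proves Sym. □

**[Step 2: Existence.]** The beliefs are consistent with $\int\hat D\,d\theta$ exactly when $m=\int m_D\,d\theta$. If $m\in K$, Lemma 2 provides such a $\theta$. Conversely, if such a $\theta$ exists, then $m\in K$, because every $m_D$ is unchanged by rearrangement. □

**[Step 3: Uniqueness.]** Let $\zeta=\int\hat D\,d\theta$ satisfy $\zeta([h])=m(h)$ for all $h$. Given distinct coordinates $(t_1,a_1),\dots,(t_n,a_n)$ and outcomes $x_i\in S_{a_i}$, put $h=a_1x_1\cdots a_nx_n$. Then

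$$\zeta\{s:s_{t_i,a_i}=x_i\text{ for all }i\le n\}=\int m_D(h)\,d\theta(D)=\zeta([h])=m(h). \tag{9}$$

These events, together with the empty set, are closed under intersection and generate the product $\sigma$-algebra. So $m$ determines $\zeta$. ∎

**Proof of Corollary 3.** For (a), apply Steps 2 and 3 above to $m(h)=\xi([h])$, which belongs to $K$.

For (b), every $\hat D$ has the stated invariance, and so does every mixture of such processes. Conversely, suppose $\xi$ is invariant. Then (a) applies and gives a strongly exchangeable $\zeta$. The event in (9) is carried to $[h]$ by finite permutations, one for each action, that send each coordinate $(t_i,a_i)$ to $(i,a_i)$. Its $\xi$-probability is therefore $\xi([h])$, which by (9) is also its $\zeta$-probability. Hence $\xi=\zeta$. ∎
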